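\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bits}{\{-1,1\}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\defect}{def}
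\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Low}{Low}
\DeclareMathOperator{\DL}{DL}

\title{Learning Intersections of Polynomial Threshold Functions\\ with Gaussian Marginals: The Optimal Exponent of the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of learning an intersection of $k$ polynomial threshold functions (PTFs) of degree $t$ under the Gaussian distribution on $\R^n$. For $t\ge3$ the best known algorithm is polynomial regression, which reaches error $\eps$ in time $n^{O(k^2t^2/\eps^2)}$. In the agnostic model, the Statistical Query (SQ) lower bounds of \citet{dkpz21} and \citet{hssv22} show that the exponent of $n$ has to grow with $1/\eps$. We show that this growth disappears when the labels are correct. For every $k$ and $t$ we give an SQ algorithm with running time
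\[
n^{O(kt)}\cdot 2^{O_{k,t}(\log^2(1/\eps))}.
\]
For every $t\ge2$ the exponent of $n$ is optimal among SQ algorithms, up to a constant factor. Beyond halfspaces, a bound of this form was known only for $t=2$, with $\log^3(1/\eps)$ in place of $\log^2(1/\eps)$ \citep{dkmrt26}. The algorithm also learns decision lists of PTFs, tolerates adversarial label noise at a rate independent of $n$, and has a variant that uses only positive examples. It solves a linear system to find a polynomial that nearly vanishes on the decision boundary, and then carries labels along paths that avoid the zeros of that polynomial.
\end{abstract}

\section{Introduction}\label{sec:intro}

Sets cut out by a few polynomial inequalities are among the basic objects of geometry and optimization. Polytopes, intersections of ellipsoids and feasible regions of polynomial programs all have this form. This paper is about learning such a set from labeled examples. In the language of learning theory, the target is an \emph{intersection of $k$ polynomial threshold functions} (PTFs) of degree $t$, and the case $t=1$ is an intersection of halfspaces.

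A single inequality can be learned by linear programming over its coefficients. That method is lost as soon as there are two, because a negative label does not reveal which inequality failed. Even for two halfspaces, the fastest known distribution-free algorithms take time exponential in $\sqrt n$ \citep{aps26,lu26}. Much of the literature therefore assumes that the examples are Gaussian.

The general-purpose method for Gaussian examples is polynomial regression \citep{kkms,kos08}. Together with the surface area bound of \citet{kane11}, it learns intersections of $k$ degree-$t$ PTFs to error $\eps$ in time $n^{O(k^2t^2/\eps^2)}$, and nearly the same bound holds in the agnostic model \citep{psw26}. For agnostic learning, an exponent that grows with $1/\eps$ cannot be avoided in the Statistical Query (SQ) model of \citet{kearns98}. \citet{dkpz21} proved that polynomial regression is essentially the best SQ algorithm there, and \citet{hssv22} obtained a lower bound of $n^{\Omega(\log k/\log\log k+1/\eps^2)}$ already for intersections of $k$ halfspaces.

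These lower bounds use noisy labels, so they leave open whether the cost of regression comes from the noise or from the geometry of the target. For halfspaces the answer is known. As \citet{hssv22} discuss, the noise-free algorithm of \citet{vempala10} uses the fact that $k$ halfspaces depend on only $k$ directions. Curved boundaries offer no such structure, since one quadratic inequality can depend on all $n$ directions. \citet{dkmrt26} recently overcame this for $t=2$, with running time $n^{O(k)}2^{O_k(\log^3(1/\eps))}$. For $t\ge3$ we know of no earlier bound in which the exponent of $n$ is independent of $\eps$, even for two inequalities.

We give such a bound for every degree, with the best possible exponent.

\begin{theorem}[Informal version of Theorem~\ref{thm:main} and Proposition~\ref{prop:lb}]\label{thm:informal}
For every $k,t\ge1$, intersections of $k$ degree-$t$ PTFs can be learned to error $\eps$ under Gaussian marginals by an SQ algorithm that runs in time $n^{O(kt)}\cdot2^{O_{k,t}(\log^2(1/\eps))}$. For $t\ge2$, every SQ algorithm has complexity $n^{\Omega(kt)}$, even for $\eps=0.49$.
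\end{theorem}

At constant error, the exponent of $n$ falls from $k^2t^2$ to $kt$. For fixed $k$ and $t$, the running time stays polynomial in $n$ down to $\eps=2^{-\sqrt{\log n}}$. It is quasi-polynomial for $\eps=1/\poly(n)$, where the regression bound is exponential. For $t=2$ the theorem also improves the dependence on $\eps$ obtained by \citet{dkmrt26}.

The same bound holds for the larger class of \emph{decision lists} of $k$ PTFs, which includes unions and nested differences. It continues to hold when an adversary corrupts a $2^{-O_{k,t}(\log^2(1/\eps))}$ fraction of the labels. If the target has measure at least $\eps$, positive examples alone suffice (Theorem~\ref{thm:positive}).

The result has limits. The dependence on $1/\eps$ is quasi-polynomial rather than polynomial, we do not estimate the constant hidden in $O_{k,t}(\cdot)$, and the distribution-free problem remains open.

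\subsection{Techniques}\label{sec:techniques}

Dimension-efficient algorithms for functions of halfspaces usually have two steps:
\begin{enumerate}[label=(\alph*),noitemsep]
\item use low-order moments to find a low-dimensional subspace on which the target depends;
\item learn the target inside that subspace by a slower method.
\end{enumerate}
Our targets have no such subspace, and we never try to recover the individual inequalities. Instead we:
\begin{enumerate}[label=(\alph*$'$),noitemsep]
\item\label{step:wall} use low-order moments to find one polynomial $Q$ that nearly vanishes on the decision boundary;
\item\label{step:connect} give two points the same label when they are joined by a path on which $|Q|$ stays large.
\end{enumerate}

Step~\ref{step:wall} starts from integration by parts. The gradient of the target $f$ is supported on the decision boundary, so $Q\nabla f=0$ if $Q$ is the product of the $k$ unknown polynomials. Testing this identity against polynomials gives equations that are \emph{linear} in $Q$, and their coefficients are moments of $f$ of order at most $4kt$. No negative example has to be attributed to a particular inequality. Equations of this kind were used by \citet{lp15} to recover algebraic boundaries from exact moments.

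What we need is a stable converse. Every approximate solution should nearly vanish on the boundary, with bounds that depend neither on $n$ nor on the target. The difficulty is that the unknown polynomials may have repeated or nearly common factors, and nearby sheets of the boundary may cancel in the equations. Following \citet{kane11}, we restrict everything to a random circle. There we sort the label changes by the orders to which the $k$ polynomials vanish, and we build a triangular system of test polynomials that treats one pattern of orders at a time. A circle has a bounded number of parameters, so the \L{}ojasiewicz inequality turns this exact argument into a quantitative one that is free of $n$.

Step~\ref{step:connect} faces a different problem. The complement of $\{Q=0\}$ can have exponentially many components, and these can be thin and curved. We prove that, apart from a set of measure $\eps$, every point is nevertheless joined to an \emph{independent} Gaussian point with probability $\poly(\eps)$. The path lies in a random slice of dimension $O_{k,t}(\log(1/\eps))$, so it can be found by searching a net. The proof uses the bound of \citet{milnor64} to join points whose correlation is bounded away from one, and reverse hypercontractivity \citep{borell82,morss06} to bring the correlation down to exactly zero.

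\subsection{Related work}\label{sec:related}

For functions of a few linear forms, the subspace approach of \citet{vempala10} has grown into a general theory of Gaussian multi-index models \citep{dikz25,dlb25}. For intersections of halfspaces it gives a better dependence on $n$ than Theorem~\ref{thm:informal}. The work closest to ours is that of \citet{dkmrt26}, who asked whether intersections of quadratic PTFs can be learned with an exponent of $n$ that is independent of $\eps$. They answered this question positively and proved a qualitatively matching SQ lower bound. Learning a set from Gaussian samples conditioned to lie in it was studied by \citet{ktz19}, whose algorithm is based on surface area and has an exponent that grows with $1/\eps$.

A degree-$t$ PTF is a halfspace over $N\approx n^t$ monomials. Our theorem can therefore be read as an $N^{O(k)}$ algorithm for intersections of $k$ halfspaces, when the examples are the monomials of a Gaussian vector. Without distributional assumptions, \citet{tiegel24} proved an SQ lower bound of $N^{\Omega(k)}$, and the best algorithms are the subexponential ones cited above. \citet{bj26} showed that every fixed feature map that linearizes intersections of two halfspaces has exponential dimension. Our lower bound is a routine use of the hidden-direction method of \citet{dks17}. We include it only to show that the exponent is correct.

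\subsection{Organization}

Section~\ref{sec:wall} carries out step~\ref{step:wall}, and Section~\ref{sec:connect} proves the connectivity theorem behind step~\ref{step:connect}. Section~\ref{sec:main} combines them into the learning algorithm. Appendix~\ref{sec:discussion} treats learning from positive examples, gives a geometric consequence and lists open questions. Appendix~\ref{sec:lb} proves the lower bound.

\section{Preliminaries}\label{sec:prelims}

Throughout, $n\ge2$, $D:=kt$, and $\log$ is the base-two logarithm. We set $\sign(a)=1$ for $a>0$ and $\sign(a)=-1$ otherwise. The letters $C$ and $c$ denote positive constants that depend only on $k$ and $t$ and may change from line to line. The constant in an exponent $n^{O(D)}$ is absolute.

\subsection{Polynomials in Gaussian space}

Let $\gamma$ be the standard Gaussian measure, in a dimension that will be clear from context. Norms and inner products of functions are taken with respect to $\gamma$. We write $\calP_{n,d}$ for the polynomials on $\R^n$ of degree at most $d$, and $\Low_d$ for the orthogonal projection onto this space. The normalized Hermite polynomials $H_J$ with $|J|\le d$ form an orthonormal basis of it, of size at most $(n+1)^d$.

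\begin{fact}[Hypercontractivity; see \citealp{odonnell14}]\label{fact:hyper}
If $p\in\calP_{n,d}$ and $q\ge2$, then $\|p\|_q\le(q-1)^{d/2}\|p\|_2$.
\end{fact}

\begin{fact}[\citealp{cw01}]\label{fact:cw}
There is an absolute constant $C_0\ge1$ such that $\gamma\{|p|\le w\}\le C_0d\,w^{1/d}$ for all $d\ge1$, $w>0$ and $p\in\calP_{n,d}$ with $\|p\|_2=1$.
\end{fact}

\begin{fact}[Reverse hypercontractivity; \citealp{borell82,morss06}]\label{fact:reverse}
Let $w,w'$ be jointly Gaussian standard vectors with $\E[w{w'}^{\top}]=\chi I_n$ and $|\chi|\le1/2$. For every measurable $F:\R^n\to[0,1]$,
\[
\E[F(w)F(w')]\ \ge\ \big(\E\sqrt{F(w)}\big)^4\ \ge\ \big(\E F(w)\big)^4 .
\]
\end{fact}

This is the two-function inequality with both exponents equal to $1/2$. For negative $\chi$, apply it to $F$ and $F(-\,\cdot\,)$.

\subsection{Concept classes and Statistical Query learning}

\begin{definition}\label{def:class}
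Given $b_1,\dots,b_{k+1}\in\bits$, let $\DL:\bits^k\to\bits$ map $\varsigma$ to $b_j$, where $j$ is the least index with $\varsigma_j=1$, or $j=k+1$ if there is none. The class $\calC_{k,t}$ of \emph{decision lists of $k$ degree-$t$ PTFs} consists of the functions
\[
f(x)=\DL\big(\sign p_1(x),\dots,\sign p_k(x)\big),\qquad p_j\in\calP_{n,t},\quad\|p_j\|_2=1 .
\]
\end{definition}

Taking $b_1=\dots=b_k=-1$ and $b_{k+1}=1$ gives the intersection of the sets $\{p_j\le0\}$. Whether the inequalities are strict affects only a set of measure zero.

Examples come from a distribution $\calD$ on $\R^n\times\bits$ whose first marginal is $\gamma$. We write $\err(h)=\Pr_{(x,y)\sim\calD}[h(x)\ne y]$. An \emph{SQ algorithm} sees $\calD$ only through queries. A query is a function $g:\R^n\times\bits\to[-1,1]$ with a tolerance $\nu>0$, and the answer is an arbitrary number within $\nu$ of $\E[g(x,y)]$. We count arithmetic operations on real numbers, and algorithms may draw their own Gaussian vectors. All our queries and hypotheses can be evaluated within the stated running times. Answering the queries by empirical averages therefore gives ordinary PAC algorithms with bounds of the same form.

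\subsection{Semialgebraic sets}

A set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities, and a function is semialgebraic if its graph is. By the Tarski--Seidenberg theorem, allowing quantifiers over real variables gives the same class. We use two more classical results.

\begin{fact}[\L{}ojasiewicz inequality; \citealp{bcr98}, Corollary~2.6.7]\label{fact:loj}
Let $g,h$ be continuous semialgebraic functions on a compact semialgebraic set, and suppose that $h$ vanishes wherever $g$ does. Then $|h|\le A|g|^{a}$ for some $A,a>0$.
\end{fact}

\begin{fact}[\citealp{milnor64}]\label{fact:milnor}
The common zero set in $\R^m$ of polynomials of degree at most $d$ has at most $d(2d-1)^{m-1}$ connected components.
\end{fact}

\section{Locating the decision boundary via integration by parts}\label{sec:wall}

The main result of this section is Theorem~\ref{thm:wall}, which finds a polynomial that is small wherever the label changes. We measure this property along arcs. For independent $x,v\sim\gamma$ and $s\in\R$, let
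\[
x_s=x\cos s+v\sin s,\qquad v_s=v\cos s-x\sin s .
\]
For every $s$, the pair $(x_s,v_s)$ has the same distribution as $(x,v)$.

\begin{definition}\label{def:wall}
A polynomial $Q\in\calP_{n,D}$ with $\|Q\|_2=1$ is a \emph{$\lambda$-wall} for $f$ if, for every $\theta\in[0,\pi]$,
\[
\Pr\big[f(x)\ne f(x_\theta)\ \text{ and }\ |Q(x_s)|\ge\lambda\text{ for all }s\in[0,\theta]\big]\le\lambda .
\]
\end{definition}

A $\lambda$-wall is also a $\lambda'$-wall for every $\lambda'\ge\lambda$.

\begin{theorem}\label{thm:wall}
There is an SQ algorithm with the following guarantee for every $\lambda\in(0,1/2]$. If some $f\in\calC_{k,t}$ has $\err(f)\le\lambda^C$, the algorithm outputs a $\lambda$-wall for $f$. It runs in time $n^{O(D)}\lambda^{-C}$ and makes non-adaptive queries of tolerance $n^{-O(D)}\lambda^{C}$.
\end{theorem}

We first set up the linear system. For a polynomial $\Phi$ on $\R^{2n}$, let
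\[
\calL\Phi=\ip{v}{\nabla_x\Phi}-\ip{x}{\nabla_v\Phi},\qquad\text{so that}\qquad\frac{d}{ds}\Phi(x_s,v_s)=(\calL\Phi)(x_s,v_s).
\]
The operator $\calL$ does not increase degrees. If $\Phi$ has degree at most $d$, then $s\mapsto\Phi(x_s,v_s)$ is a trigonometric polynomial of degree at most $d$. Applying Parseval's identity on each circle and averaging gives
\begin{equation}\label{eq:bernstein}
\|\calL\Phi\|_2\le d\,\|\Phi\|_2 .
\end{equation}

Let $\phi$ be a $\bits$-valued function on $\R/2\pi\mathbb{Z}$ that is locally constant outside a finite set. Call $s$ a \emph{crossing} of $\phi$ if its two one-sided limits at $s$ differ, and let $\sigma(s)$ be the limit from the right. For every smooth periodic $\psi$,
\begin{equation}\label{eq:parts}
\int_0^{2\pi}\phi(s)\psi'(s)\,ds=-2\sum_{\text{crossings }s}\sigma(s)\psi(s).
\end{equation}
Fix $f\in\calC_{k,t}$. Almost surely no $p_j$ vanishes identically on the circle $\{x_s\}$, so \eqref{eq:parts} applies to $\phi(s)=f(x_s)$. Averaging over $s$ and $(x,v)$ yields
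\begin{equation}\label{eq:stokes}
\E\big[f(x)\,(\calL\Phi)(x,v)\big]=-\frac1\pi\,\E\sum_{\text{crossings }s}\sigma(s)\,\Phi(x_s,v_s).
\end{equation}

For $g\in L^2(\gamma)$ and $Q\in\calP_{n,D}$, both regarded as functions of $x$, define the \emph{defect}
\[
\defect_g(Q)=\max\Big\{\big|\E\big[g(x)\,\calL(QG)(x,v)\big]\big|\ :\ G\in\calP_{2n,3D},\ \|G\|_2\le1\Big\}.
\]
The product $p_1\cdots p_k$ vanishes at every crossing, so \eqref{eq:stokes} shows that $\defect_f(p_1\cdots p_k)=0$. The next lemma is the stable converse.

\begin{lemma}\label{lem:converse}
Let $f\in\calC_{k,t}$ and $\tau\in(0,1]$. If $Q\in\calP_{n,D}$ satisfies $\|Q\|_2=1$ and $\defect_f(Q)\le\tau$, then $Q$ is a $C\tau^c$-wall for $f$.
\end{lemma}

Its proof has two ingredients: an inequality on a single circle (Section~\ref{sec:circle}) and an averaging argument (Section~\ref{sec:average}). We first deduce the theorem.

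\begin{proof}[Proof of Theorem~\ref{thm:wall}]
Choose $\tau=\lambda^{O_{k,t}(1)}$ so that Lemma~\ref{lem:converse} yields a $\lambda$-wall. If $\|Q\|_2=1$ and $\|G\|_2\le1$, then \eqref{eq:bernstein} and Fact~\ref{fact:hyper} give $\|\calL(QG)\|_2\le4D\|Q\|_4\|G\|_4\le4D\,9^D$. Since $\E_v[\calL(QG)]\in\calP_{n,4D}$, it follows that
\begin{equation}\label{eq:stable}
|\defect_g(Q)-\defect_{g'}(Q)|\le4D\,9^D\,\|\Low_{4D}(g-g')\|_2\qquad\text{for all }g,g'\in L^2(\gamma).
\end{equation}

Let $\bar y(x)=\E[y\mid x]$, so that $\|\bar y-f\|_2^2\le4\err(f)$. For each $|J|\le4D$, clip $H_J$ to $[-B,B]$, multiply by $y/B$, and query the result with tolerance $B^{-2}$. Clipping changes $H_J$ by at most $1/B$ in $L^1$, so this estimates $\ip{\bar y}{H_J}$ to within $2/B$. The polynomial $g$ with the estimated coefficients satisfies
\[
\|\Low_{4D}(g-f)\|_2\le2(n+1)^{2D}/B+2\sqrt{\err(f)} .
\]
For a suitable $B=n^{O(D)}/\tau$, and $C$ large enough in the hypothesis on $\err(f)$, the right side is at most $\tau/(12D\,9^D)$. By \eqref{eq:stable}, $\defect_g$ and $\defect_f$ then differ by at most $\tau/3$ on polynomials of norm one.

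In Hermite coordinates, $\defect_g(Q)$ is the Euclidean norm of the image of $Q$ under an explicit matrix of size $n^{O(D)}$. We compute an approximate least singular vector, that is, a $Q$ of norm one that minimizes $\defect_g$ to within $\tau/3$. The normalized product $p_1\cdots p_k$ shows that the minimum is at most $\tau/3$. Hence $\defect_f(Q)\le\tau$, and Lemma~\ref{lem:converse} applies.
\end{proof}

\subsection{A triangular system of tests on one circle}\label{sec:circle}

Fix the outputs $b_1,\dots,b_{k+1}$ of the list. There are finitely many choices, so constants may be taken uniform over them. Let $\calK$ be the set of tuples $z=(u_0,u_1,\dots,u_k)$ of real trigonometric polynomials, each of mean square one, with $\deg u_0\le D$ and $\deg u_j\le t$ for $j\ge1$. Here $u_0$ stands for the restriction of $Q$ to a circle and $u_j$ for that of $p_j$. The set $\calK$ is a product of spheres, and it does not depend on $n$.

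For $z\in\calK$, let $\phi_z(s)=\DL(\sign u_1(s),\dots,\sign u_k(s))$. The \emph{type} of a crossing $s$ of $\phi_z$ is the vector $e=(e_1,\dots,e_k)$, where $e_j$ is the order of vanishing of $u_j$ at $s$. Each $e_j$ is at most $2t$. Some $e_j$ is odd, since otherwise no sign would change at $s$. Let $\calE$ be the set of vectors in $\{0,\dots,2t\}^k$ with an odd entry, and write $|e|=\sum_je_j\le2D$.

For $e\in\calE$, let $j=j(e)$ be the first index with $e_j$ odd, and define
\[
U_e=b_j\,u_j^{(e_j)}\prod_{1\le i\le k,\ i\ne j}\big(u_i^{(e_i)}\big)^2,\qquad
S_e(z)=\sum_{\text{crossings }s}\sigma(s)\,u_0(s)^2\,U_e(s),
\]
where superscripts denote derivatives. For $0\le\ell\le2D$, let $B_\ell=\sum_{e\in\calE,\,|e|\le\ell}|S_e|$. In particular $B_0=0$.

We also need to measure how clearly $\phi_z$ changes value away from the zeros of $u_0$. Let $\Psi(z)$ be the supremum of $0$ and of all the numbers
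\[
\min\Big\{\min_{1\le j\le k}\varsigma_ju_j(s),\ \ \min_{1\le j\le k}\varsigma'_ju_j(s'),\ \ \min_I|u_0|\Big\},
\]
where $I$ is a closed arc, $s,s'\in I$, and $\varsigma,\varsigma'\in\bits^k$ satisfy $\DL(\varsigma)\ne\DL(\varsigma')$.

\begin{lemma}\label{lem:circle}
The functions $S_e$ and $\Psi$ are bounded on $\calK$. There are $C>0$ and $c\in(0,1/2]$ such that, on $\calK$,
\[
\max\{-S_e,0\}\le C\,B_{|e|-1}^{\,c}\quad\text{for all }e\in\calE,\qquad\text{and}\qquad\Psi\le C\,B_{2D}^{\,c}.
\]
\end{lemma}

\begin{proof}
We check the hypotheses of Fact~\ref{fact:loj} in three claims.

\smallskip\noindent\textbf{Claim 1.} \emph{At a crossing $s$ of type $e$, we have $\sigma(s)U_e(s)>0$. At a crossing of type $e'\ne e$ with $|e'|\ge|e|$, we have $U_e(s)=0$.}

Let $s$ have type $e$ and put $j=j(e)$. Each $u_i$ with $1\le i<j$ has the same sign on both sides of $s$. None of them is positive there, or the list would give the same output on both sides. So $\phi_z=b_j$ on the side where $u_j>0$, and $\phi_z=-b_j$ on the other side. The side where $u_j>0$ is the right side exactly when $u_j^{(e_j)}(s)>0$. Thus $\sigma(s)=b_j\sign u_j^{(e_j)}(s)$. All the derivatives $u_i^{(e_i)}(s)$ are nonzero, which proves the first assertion. For the second, some $i$ has $e'_i>e_i$, and then $u_i^{(e_i)}(s)=0$.

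\smallskip\noindent\textbf{Claim 2.} \emph{If $B_{|e|-1}(z)=0$ then $S_e(z)\ge0$. If $B_{2D}(z)=0$ then $\Psi(z)=0$.}

We show by induction on $\ell$ that $B_\ell(z)=0$ forces $u_0$ to vanish at every crossing whose type $e$ has $|e|\le\ell$. For $\ell=0$ there are no such crossings. Suppose the statement holds for $\ell-1$, that $B_{\ell-1}(z)=0$, and that $|e|=\ell$. Crossings of type $e'$ with $|e'|<\ell$ contribute nothing to $S_e$, because $u_0$ vanishes there. By Claim~1,
\[
S_e(z)=\sum_{\text{crossings }s\text{ of type }e}u_0(s)^2\,|U_e(s)|\ \ge\ 0,
\]
and every weight $|U_e(s)|$ in this sum is positive. If also $S_e(z)=0$, then $u_0$ vanishes at all crossings of type $e$. This completes the induction and proves the first assertion.

If $\Psi(z)>0$, some arc contains no zero of $u_0$ but contains two points near which $\phi_z$ takes different constant values. There is a crossing between them at which $u_0\ne0$. So $B_{2D}(z)\ne0$.

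\smallskip\noindent\textbf{Claim 3.} \emph{The functions $S_e$ and $\Psi$ are continuous and semialgebraic on $\calK$.}

By \eqref{eq:parts}, $S_e(z)=-\frac12\int_0^{2\pi}\phi_z\,(u_0^2U_e)'\,ds$. If $z'\to z$, then $\phi_{z'}\to\phi_z$ except at the finitely many zeros of $u_1\cdots u_k$. So $S_e$ is continuous by dominated convergence. If each $u_j$ changes by at most $w$ in the uniform norm, then $\Psi$ changes by at most $w$, so $\Psi$ is continuous too.

Now identify $s$ with the point $(\cos s,\sin s)$. Each $u_j^{(i)}(s)$ is a polynomial in this point and in the coefficients of $u_j$, and closed arcs are intersections of the circle with closed half-planes. The statement ``$s$ is a crossing of $\phi_z$ with $\sigma(s)=\pm1$'' can be expressed with real quantifiers, and there are at most $2D$ crossings. Hence the graphs of $S_e$ and $\Psi$ are semialgebraic.

\smallskip
Boundedness follows from compactness, and the inequalities follow from Fact~\ref{fact:loj}. Since each $B_\ell$ is bounded, the exponent can be lowered to a common $c\le1/2$ by increasing $C$.
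\end{proof}

\subsection{Averaging over circles (Proof of Lemma~\ref{lem:converse})}\label{sec:average}

Write $p_0=Q$. For $0\le j\le k$, let $a_j=a_j(x,v)$ be the root mean square of $s\mapsto p_j(x_s)$, and put $u_j(s)=p_j(x_s)/a_j$. Almost surely this defines a point $z\in\calK$ with $\phi_z(s)=f(x_s)$. We regard $S_e$, $B_\ell$ and $\Psi$ as random variables through $z$.

For $q\ge2$, Jensen's inequality gives $\E a_j^q\le\|p_j\|_q^q$, which Fact~\ref{fact:hyper} bounds in terms of $q$ and $D$. Also $|p_j(x)|\le\sqrt{2D+1}\,a_j$, by Cauchy--Schwarz on the Fourier coefficients. So Fact~\ref{fact:cw} gives $\Pr[a_j\le w]\le Cw^c$ for all $w>0$. Consequently, for $e\in\calE$ and $j=j(e)$, the weight
\[
W_e=a_0^2\,a_j\prod_{1\le i\le k,\ i\ne j}a_i^2
\]
satisfies
\begin{equation}\label{eq:weights}
\|W_e\|_2\le C\qquad\text{and}\qquad\Pr[W_e\le w]\le Cw^c\quad\text{for all }w>0 .
\end{equation}

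Consider the test polynomial
\[
G_e=b_j\,Q\cdot(\calL^{e_j}p_j)\prod_{1\le i\le k,\ i\ne j}(\calL^{e_i}p_i)^2 .
\]
Its degree is at most $D+(2k-1)t\le3D$. By \eqref{eq:bernstein}, H\"older's inequality and Fact~\ref{fact:hyper}, $\|G_e\|_2\le C$. Along the circle, $(QG_e)(x_s,v_s)=W_e\,u_0(s)^2U_e(s)$. So \eqref{eq:stokes} and the bound on the defect give
\begin{equation}\label{eq:tested}
\big|\E[W_eS_e]\big|\le C\tau .
\end{equation}

Call a quantity \emph{small} if it is at most $C\tau^c$ for some $C,c$ depending only on $k,t$. We show by induction that $\E B_\ell$ is small for all $\ell\le2D$. This is trivial for $\ell=0$. Let $|e|=\ell\ge1$. By \eqref{eq:tested}, Lemma~\ref{lem:circle}, Cauchy--Schwarz and Jensen's inequality,
\[
\E\big[W_e|S_e|\big]=\E[W_eS_e]+2\,\E\big[W_e\max\{-S_e,0\}\big]\le C\tau+C\,(\E B_{\ell-1})^c=:\mu ,
\]
and $\mu$ is small. Since $S_e$ is bounded, \eqref{eq:weights} shows that
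\[
\E|S_e|\le\frac{\E[W_e|S_e|]}{\sqrt\mu}+C\Pr\big[W_e\le\sqrt\mu\big]
\]
is small as well. Summing over $e$ completes the inductive step.

By Lemma~\ref{lem:circle}, $\E\Psi^2$ is now small. Let $a=\max_{0\le j\le k}a_j$. By Cauchy--Schwarz, $\E[a\Psi]\le w^2$ for some small $w>0$.

Fix $\theta\in[0,\pi]$. Suppose that $f(x)\ne f(x_\theta)$, that $|Q(x_s)|\ge w$ on $[0,\theta]$, and that $|p_j(x)|,|p_j(x_\theta)|\ge w$ for $1\le j\le k$. In the definition of $\Psi$, take $I=[0,\theta]$ and the sign vectors at its two endpoints. This gives $a\Psi\ge w$, an event of probability at most $w$ by Markov's inequality. Using Fact~\ref{fact:cw} to remove the assumption on the $p_j$, we get
\[
\Pr\big[f(x)\ne f(x_\theta)\text{ and }|Q(x_s)|\ge w\text{ on }[0,\theta]\big]\le w+2kC_0t\,w^{1/t}.
\]
The right side is small and is at least $w$, which proves the lemma.\qed

\section{Connecting independent points via low-dimensional slices}\label{sec:connect}

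This section concerns a single known polynomial and does not involve labels. Fix $Q\in\calP_{n,D}$, a threshold $\delta>0$, and a measurable set $A\subseteq\{|Q|\ge\delta\}$.

For $M\ge2$, let $Z$ be an $n\times M$ matrix with independent standard Gaussian entries. Then $Z\omega\sim\gamma$ for every $\omega$ in the unit sphere $S^{M-1}$. We think of the image of the sphere as a random \emph{slice} of $\R^n$, and we put
\[
\Omega(Z)=\{\omega\in S^{M-1}:|Q(Z\omega)|\ge\delta\}.
\]
For unit vectors $\omega,\omega'$ with inner product $\rho$, define\footnote{The set of $Z$ for which $\omega$ and $\omega'$ lie in one component is closed, because a Hausdorff limit of compact connected sets is connected. So the event is measurable.}
\[
\pi_M(\rho)=\Pr\big[Z\omega\in A,\ Z\omega'\in A,\text{ and }\omega,\omega'\text{ lie in the same component of }\Omega(Z)\big].
\]
By rotation invariance this does not depend on the choice of $\omega$ and $\omega'$. It is nondecreasing in $M$, since a larger slice contains a smaller one. At $\rho=0$ the points $Z\omega$ and $Z\omega'$ are independent.

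\begin{theorem}\label{thm:connect}
There is a number $C_1=C_1(D)\ge2$, bounded by a polynomial in $D$, with the following property. If $\alpha\in(0,1/2]$, $\gamma(A)\ge\alpha$ and $M\ge C_1\log(1/\alpha)$, then $\pi_M(0)\ge\alpha^{C_1}$.
\end{theorem}

The bound depends neither on $n$ nor on $\delta$. It follows from two lemmas. The first finds connections at some correlation bounded away from $\pm1$, and the second joins two connections end to end.

\begin{lemma}\label{lem:base}
Suppose $\gamma(A)\ge\alpha$, where $\alpha\in(0,1/2]$. Let $m=\lceil\log(1/\alpha)\rceil+2$, $N=(4D)^{m+1}$ and $\vartheta=(8D)^{-2}$. There is a $\rho$ with $\rho^2\le1-\vartheta^2$ and $\pi_m(\rho)\ge\alpha^2/(2N)$.
\end{lemma}

\begin{proof}
Take $Z$ with $m$ columns. The set $\Omega(Z)$ is the projection of
\[
\{(\omega,s)\in\R^{m+1}:\ |\omega|^2=1,\ Q(Z\omega)^2=\delta^2+s^2\},
\]
so it has at most $N$ components by Fact~\ref{fact:milnor}. For each component, consider the fraction of the sphere that lies in it and is mapped into $A$. Call these fractions $\mu_1,\mu_2,\dots$. Their sum has expectation $\gamma(A)$. For independent uniform $\omega,\omega'\in S^{m-1}$, Cauchy--Schwarz and Jensen's inequality give
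\[
\E\,\pi_m(\ip{\omega}{\omega'})=\E\sum_i\mu_i^2\ \ge\ \frac1N\,\E\Big(\sum_i\mu_i\Big)^2\ \ge\ \frac{\alpha^2}{N}.
\]

The variable $(1-\ip{\omega}{\omega'}^2)^{1/2}$ has density proportional to $s^{m-2}(1-s^2)^{-1/2}$ on $[0,1]$. The substitution $s\mapsto\vartheta s$ shows that it is below $\vartheta$ with probability at most $\vartheta^{m-1}$. Since $m\ge3$, we have $2(m-1)\ge m+1$, and so
\[
\vartheta^{m-1}=4^{-(m-1)}(4D)^{-2(m-1)}\le\frac{\alpha^2}{4N}.
\]
Pairs with $\ip{\omega}{\omega'}^2\le1-\vartheta^2$ thus contribute at least $3\alpha^2/(4N)$ to the expectation above, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:join}
For $M\ge3$, $|\rho|<1$ and $\chi\in[-1/2,0]$, we have $\pi_{2M}\big(\rho^2+\chi(1-\rho^2)\big)\ge\pi_M(\rho)^4$.
\end{lemma}

\begin{proof}
Write $\mathbf e_1,\mathbf e_2,\dots$ for the standard basis vectors. Consider the event that defines $\pi_M(\rho)$, with $\omega=\mathbf e_1$ and $\omega'=\rho\mathbf e_1+\sqrt{1-\rho^2}\,\mathbf e_2$. Let $F(x,w)$ be its probability given that the first two columns of the matrix are $x$ and $w$. Then $\E F=\pi_M(\rho)$.

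Now let $Z$ have $2M$ columns, put $\mathbf e_2'=\chi\mathbf e_2+\sqrt{1-\chi^2}\,\mathbf e_3$, and take the two orthonormal systems
\[
(\mathbf e_1,\mathbf e_2,\mathbf e_4,\dots,\mathbf e_{M+1})\qquad\text{and}\qquad(\mathbf e_1,\mathbf e_2',\mathbf e_{M+2},\dots,\mathbf e_{2M-1}).
\]
Applying $Z$ to either system gives a standard Gaussian matrix with $M$ columns, and hence a copy of the event. If both copies occur, then the points
\[
\rho\mathbf e_1+\sqrt{1-\rho^2}\,\mathbf e_2\qquad\text{and}\qquad\rho\mathbf e_1+\sqrt{1-\rho^2}\,\mathbf e_2'
\]
are mapped into $A$, and both lie in the component of $\mathbf e_1$ in $\Omega(Z)$. Their inner product is $\rho^2+\chi(1-\rho^2)$.

Given $x=Z\mathbf e_1$, $w=Z\mathbf e_2$ and $w'=Z\mathbf e_2'$, the two events are independent, with probabilities $F(x,w)$ and $F(x,w')$. The pair $(w,w')$ is $\chi$-correlated and independent of $x$. By Fact~\ref{fact:reverse} and Jensen's inequality, both events occur with probability
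\[
\E\big[F(x,w)F(x,w')\big]\ \ge\ \E_x\big(\E_wF(x,w)\big)^4\ \ge\ \pi_M(\rho)^4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:connect}]
Take $m,N,\vartheta,\rho$ from Lemma~\ref{lem:base}, and let $L=\lceil\log(2/\vartheta^2)\rceil$. Apply Lemma~\ref{lem:join} $L$ times with $\chi=0$. The correlation becomes $\bar\rho=\rho^{2^L}$, which satisfies $\bar\rho^{\,2}\le(1-\vartheta^2)^{2^L}\le e^{-2}<1/3$. Apply the lemma once more with $\chi=-\bar\rho^{\,2}/(1-\bar\rho^{\,2})\in[-1/2,0]$. The correlation is now zero, and
\[
\pi_{2^{L+1}m}(0)\ge\Big(\frac{\alpha^2}{2N}\Big)^{4^{L+1}}.
\]
Finally, $2^L=O(D^4)$, $m=O(\log(1/\alpha))$ and $\alpha^2/(2N)\ge\alpha^{O(\log(2D))}$.
\end{proof}

\section{SQ learning to arbitrary error}\label{sec:main}

We now combine the two preceding sections.

\begin{theorem}[Formal version of the upper bound in Theorem~\ref{thm:informal}]\label{thm:main}
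For all $k,t\ge1$ there are a constant $C$ and a randomized SQ algorithm with the following guarantee. Let $\eps\in(0,1/2]$ and $\Delta=2^{-C\log^2(1/\eps)}$, and suppose that some $f\in\calC_{k,t}$ has $\err(f)\le\Delta$. Then with probability at least $0.9$ the algorithm outputs a hypothesis $h$ with $\err(h)\le\eps$. It runs in time $n^{O(kt)}/\Delta$ and makes two rounds of queries, each of tolerance at least $n^{-O(kt)}\Delta$.
\end{theorem}

The hypothesis will be a decision list of random regions, on each of which $f$ is almost constant.

\subsection{Almost monochromatic regions from a wall}\label{sec:regions}

With $C_0$ from Fact~\ref{fact:cw} and $C_1$ from Theorem~\ref{thm:connect}, set
\begin{gather*}
\alpha=\frac{\eps}{100},\qquad\delta=\Big(\frac{\alpha}{C_0D}\Big)^D,\qquad M=\lceil C_1\log(1/\alpha)\rceil,\qquad\eta=\frac{\alpha^{C_1}}2,\\
\Lambda=\frac{2D(M+1)^{D/2}}{\sqrt\eta},\qquad r=\frac{\delta}{8\Lambda},\qquad T=\Big\lceil\frac{\ln(1/\alpha)}{\eta}\Big\rceil,\qquad\nu=\frac\alpha T,\qquad\zeta=\frac{\alpha\eps\nu}{T}.
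\end{gather*}
Let $K=\lceil\sqrt M/r\rceil$, and let $\calN$ consist of the nonzero points of $\{-K,\dots,K\}^M$, scaled to unit length. This set contains $\mathbf e_1$ and $\mathbf e_2$, and every point of $S^{M-1}$ is within Euclidean distance $r$ of it. Finally, put
\[
\lambda=\min\{\delta/2,\ \zeta/|\calN|^2\}.
\]
The numbers $M$, $\log(1/r)$, $\log T$ and $\log(1/\zeta)$ are all $O_{k,t}(\log(1/\eps))$. Hence $|\calN|$ and $1/\lambda$ are at most $2^{O_{k,t}(\log^2(1/\eps))}$.

Suppose we are given a polynomial $Q$. For a matrix $Z\in\R^{n\times M}$, form a graph on $\calN$ as follows. Two points at distance at most $3r$ are adjacent if $|Q(Z\omega)|\ge\delta/2$ along the whole shorter great-circle arc between them. Testing an edge amounts to checking the sign of a univariate polynomial of degree $O(D)$ on an interval, which can be done with Sturm sequences.

An \emph{anchor} is a standard Gaussian matrix $\xi\in\R^{n\times(M-1)}$. We write $\xi^{1}$ for its first column. Its \emph{region} is
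\[
R_\xi=\big\{x\in\R^n:\ \mathbf e_1\text{ and }\mathbf e_2\text{ are connected in the graph of }Z=[\,x\mid\xi\,]\big\}.
\]
Membership in $R_\xi$ can be decided in time $n^{O(D)}2^{O_{k,t}(\log^2(1/\eps))}$. The \emph{impurity} of the region is
\[
\beta(\xi)=\gamma\{x\in R_\xi:f(x)\ne f(\xi^{1})\}.
\]

\begin{lemma}\label{lem:regions}
Let $Q$ be a $\lambda$-wall for $f$. Then:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\E\,\beta(\xi)\le\zeta$;
\item for independent anchors $\xi_1,\dots,\xi_T$, the set of points in none of their regions has expected measure at most $3\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x\sim\gamma$, so that $Z=[\,x\mid\xi\,]$ is a standard Gaussian matrix.

(i) Suppose $x\in R_\xi$ and $f(x)\ne f(\xi^1)$. Then $f(Z\mathbf e_1)\ne f(Z\mathbf e_2)$, so some edge $\{\omega,\omega'\}$ of the graph has $f(Z\omega)\ne f(Z\omega')$. For a fixed pair at angle $\theta$, the image of the arc between them is distributed as $(x_s)_{s\in[0,\theta]}$. Since $\delta/2\ge\lambda$, Definition~\ref{def:wall} shows that the pair is such an edge with probability at most $\lambda$. A union bound gives $\E\beta(\xi)\le|\calN|^2\lambda\le\zeta$.

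(ii) The function $q(\omega)=Q(Z\omega)$ belongs to the space of polynomials of degree at most $D$ on $S^{M-1}$. This space is rotation invariant and has dimension at most $(M+1)^D$, so $\max q^2$ is at most $(M+1)^D$ times the mean square of $q$. That mean square has expectation one. Bernstein's inequality on great circles shows that $q$ has Lipschitz constant at most $2D\max|q|$ for the Euclidean distance. By Markov's inequality, $q$ is $\Lambda$-Lipschitz except with probability $\eta$.

Suppose that $q$ is $\Lambda$-Lipschitz and that $\mathbf e_1,\mathbf e_2$ lie in one component of $\Omega(Z)$. Then they are joined by a finite chain of points of $\Omega(Z)$ with steps of length at most $r$. Round each point to a nearest point of $\calN$. Consecutive rounded points are within $3r$ of each other, and the arc between them stays within $4r$ of $\Omega(Z)$. On that arc $|q|\ge\delta-4r\Lambda=\delta/2$. Hence $x\in R_\xi$.

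Let $\kappa(x)=\Pr_\xi[x\in R_\xi]$ and $A=\{x:|Q(x)|\ge\delta,\ \kappa(x)<\eta\}$. If $\gamma(A)\ge\alpha$, then Theorem~\ref{thm:connect} and the last two paragraphs give
\[
\eta>\int_A\kappa\,d\gamma\ \ge\ \pi_M(0)-\eta\ \ge\ \eta,
\]
which is impossible. So $\gamma(A)<\alpha$. By Fact~\ref{fact:cw}, $\gamma\{|Q|<\delta\}\le\alpha$. Every remaining point is missed by all $T$ regions with probability at most $(1-\eta)^T\le\alpha$.
\end{proof}

\subsection{The algorithm (Proof of Theorem~\ref{thm:main})}

Choose $C$ so large that $\Delta\le\nu$ and Theorem~\ref{thm:wall} applies with the $\lambda$ fixed above. The algorithm is as follows.
\begin{enumerate}[noitemsep]
\item Use Theorem~\ref{thm:wall} to compute a $\lambda$-wall $Q$ for $f$.
\item Draw anchors $\xi_1,\dots,\xi_T$, with regions $R_1,\dots,R_T$. For each $i$, obtain an estimate $m_i$ of $\E[y\,\mathbf 1\{x\in R_i\}]$ with tolerance $\nu$.
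\item Output $h(x)=\sign(m_i)$, where $i$ is the least index with $x\in R_i$. If there is none, $h(x)=-1$.
\end{enumerate}
The bounds on time and tolerance follow from Theorem~\ref{thm:wall} and the parameter estimates in Section~\ref{sec:regions}, after enlarging $C$.

Fix $i$, and write $\beta_i=\beta(\xi_i)$ and $y_i=f(\xi_i^1)$. If $\sign(m_i)=y_i$, this label disagrees with $f$ on a subset of $R_i$ of measure $\beta_i$. Otherwise
\[
0\ \ge\ y_im_i\ \ge\ \gamma(R_i)-2\beta_i-2\err(f)-\nu,
\]
so the whole region has measure at most $2\beta_i+3\nu$. Let $\upsilon$ be the measure of the set of points in no region. Whatever answers are given in the second round,
\[
\gamma\{h\ne f\}\ \le\ \upsilon+\sum_{i=1}^T(2\beta_i+3\nu).
\]
The anchors are drawn after $Q$ is fixed. By Lemma~\ref{lem:regions}, the right side has expectation at most $3\alpha+2T\zeta+3T\nu\le8\alpha$. So it is at most $80\alpha$ with probability at least $0.9$, and in that case $\err(h)\le80\alpha+\Delta\le\eps$.\qed

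\medskip
The next proposition, proved in Appendix~\ref{sec:lb}, completes Theorem~\ref{thm:informal}.

\begin{proposition}\label{prop:lb}
Fix $k\ge1$ and $t\ge2$, and let $n$ be sufficiently large. Suppose an SQ algorithm learns intersections of $k$ degree-$t$ PTFs from noise-free labels under Gaussian marginals, to error $0.49$ and with probability at least $1/2$. Then it makes $2^{\Omega(\sqrt n)}$ queries, or some query has tolerance less than $2n^{-kt/12}$.
\end{proposition}

\appendix

\section{Discussion}\label{sec:discussion}

\subsection{Learning from positive examples}

The equations of Section~\ref{sec:wall} are homogeneous, so they can be formed from the moments of the positive examples alone.

\begin{theorem}\label{thm:positive}
Let $\eps\in(0,1/2]$, and let $f\in\calC_{k,t}$ satisfy $\gamma\{f=1\}\ge\eps$. Given independent samples from $\gamma$ conditioned on $f=1$, one can compute $h$ with $\gamma\{h\ne f\}\le\eps$, with probability at least $0.9$, in time $n^{O(kt)}2^{O_{k,t}(\log^2(1/\eps))}$.
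\end{theorem}

\begin{proof}
Use the parameters of Section~\ref{sec:regions}, and let $\mu=\gamma\{f=1\}$. The samples have density $g=(f+1)/(2\mu)$ with respect to $\gamma$. Since $\E[\calL\Phi]=0$ for every polynomial $\Phi$, we have $\defect_f=2\mu\defect_g\le2\defect_g$. Under the sampling distribution, $H_J$ has mean $\ip g{H_J}$ and second moment at most $1/\eps$. Empirical means over $s$ samples therefore estimate $\Low_{4D}g$ with expected squared error at most $(n+1)^{4D}/(\eps s)$. By \eqref{eq:stable} and Lemma~\ref{lem:converse}, minimizing the estimated defect gives a $\lambda$-wall for $f$ with probability $0.99$, for some $s=n^{O(D)}\lambda^{-C}$.

Draw $T$ anchors. From fresh samples, estimate the probability of each region under the sampling distribution. With probability $0.99$ all the estimates are correct to within $\nu$. Accept a region if its estimate is at least $2\nu$, and let $h=1$ exactly on the union of the accepted regions.

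By Lemma~\ref{lem:regions} and Markov's inequality, except with probability $\alpha+0.05$, every region has impurity less than $\eps\nu$ and the uncovered set has measure at most $60\alpha$. The positive points of an accepted region have measure at least $\mu\nu\ge\eps\nu$. So its anchor is positive, and its negative points have measure less than $\nu$. The positive points of a rejected region have measure at most $3\nu$. The total error is at most $60\alpha+3T\nu\le\eps$, and the total failure probability is less than $0.1$.
\end{proof}

\subsection{On the number of components of a polynomial's complement}

Fact~\ref{fact:milnor} allows $\{Q\ne0\}$ to have exponentially many components in $n$. Theorem~\ref{thm:connect} shows that only a number independent of $n$ carry appreciable Gaussian measure.

\begin{corollary}
For every nonzero $Q\in\calP_{n,D}$ and $\alpha\in(0,1/2]$, at most $\alpha^{-C_1(D)}$ connected components of $\{Q\ne0\}$ suffice to cover Gaussian measure $1-\alpha$.
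\end{corollary}

\begin{proof}
It is enough to show that the components of measure less than $\alpha^{C_1}$ have total measure at most $\alpha$. Suppose not. For small enough $\delta$, the part $A$ of their union on which $|Q|\ge\delta$ still has measure at least $\alpha$. Two independent points fall in a common such component with probability less than $\alpha^{C_1}$. This probability is at least $\pi_M(0)$ for every $M$, which contradicts Theorem~\ref{thm:connect}.
\end{proof}

\subsection{Open questions}

Theorem~\ref{thm:wall} runs in time polynomial in its accuracy. The quasi-polynomial factor in Theorem~\ref{thm:main} comes entirely from the size of the net $\calN$. Can it be replaced by a polynomial in $1/\eps$?

Decision lists enter only in Claim~1 of Lemma~\ref{lem:circle}, where the direction of a label change of a given type is the sign of a polynomial. For a general Boolean combination of PTFs, that direction can depend on the other signs in an arbitrary way. Sections~\ref{sec:connect} and~\ref{sec:regions} apply to any target for which a wall is known, so a method for finding walls would extend the theorem to all such combinations.

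Finally, both steps rely on the rotation invariance of the Gaussian measure. They do not decide whether intersections of two halfspaces can be learned with polynomially many statistical queries under arbitrary distributions.

\section{Optimality of the exponent (Proof of Proposition~\ref{prop:lb})}\label{sec:lb}

Let $d=2k\lfloor t/2\rfloor\ge2kt/3$. Among monic univariate polynomials of degree $d$, let $p$ minimize the $L^1(\gamma)$ norm, and put $\phi=\sign p$. Since $p\ne0$ almost everywhere, first-order optimality shows that $\phi$ is orthogonal to every polynomial of degree less than $d$. It follows that $p$ changes sign $d$ times. Otherwise, the monic polynomial with a simple root at each sign change would have degree less than $d$ and nonzero correlation with $\phi$.

So $p$ has simple roots $s_1<\dots<s_d$, and it is negative exactly on the $d/2$ intervals $(s_{2i-1},s_{2i})$. Divide these intervals into $k$ groups of $\lfloor t/2\rfloor$. For each group, the product of the factors $(s-s_{2i-1})(s-s_{2i})$ has degree at most $t$ and is negative exactly on the intervals of that group. Thus for every unit vector $w$, the function $f_w(x)=\phi(\ip wx)$ is an intersection of $k$ degree-$t$ PTFs. The Hermite expansion of $\phi$ starts at degree $d$, so
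\[
|\ip{f_w}{f_{w'}}|=\Big|\sum_{j\ge d}\ip{\phi}{H_j}^2\ip w{w'}^j\Big|\le|\ip w{w'}|^d .
\]

The rest is the usual SQ dimension argument \citep{szorenyi09}. A random choice gives a set $\mathcal W$ of $2^{\Omega(\sqrt n)}$ unit vectors whose pairwise inner products are at most $n^{-1/4}$ in absolute value. Let $\nu=2n^{-d/8}\le2n^{-kt/12}$. Suppose that $\|g\|_2\le1$ and that $|\ip g{f_w}|>\nu$ for $m$ vectors $w\in\mathcal W$. Summing these $f_w$ with appropriate signs and using Cauchy--Schwarz gives $m^2\nu^2\le m+m^2n^{-d/4}$. Hence $m\le n^{d/4}$.

Now suppose that all tolerances are at least $\nu$. Fix the algorithm's randomness, write each query as $g_0(x)+y\,g_1(x)$ with $|g_1|\le1$, and answer $\E g_0$. Each answer is valid for all but $n^{d/4}$ of the targets $f_w$. For large $n$, the hypothesis produced after these answers has error at most $0.49$ on at most $n^{d/4}$ targets. An algorithm that makes $q$ queries therefore succeeds on a uniformly random $w\in\mathcal W$ with probability at most $(q+1)n^{d/4}/|\mathcal W|$. This forces $q\ge2^{\Omega(\sqrt n)}$.\qed

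\end{document}
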